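\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\df}{\,\mathrm{d}f}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{Accuracy Limits for Distributed Localization under Arbitrary Compression, to Within a Factor of Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor of six, the largest Fisher information (FI) about a source position that a fusion center can obtain from $M\ge2$ sensors, all limited to the same rate. The setting is line-of-sight propagation of a Gaussian waveform in the frequency-domain (Whittle) model, with a long observation time, a common noise spectrum and shared randomness. We derive an explicit Cram\'er--Rao lower bound that holds for every choice of encoders. We then construct codes whose FI matches it within a factor of six for every array, every rate, and every piecewise continuous signal-to-noise ratio (SNR) spectrum bounded away from zero and infinity. The factor tends to one for many sensors, at low SNR and at high SNR. The codes compress random polynomials of the observations. At any fixed rate they approach the uncompressed FI as the SNR grows, whereas rate--distortion-optimal test channels retain a vanishing fraction of it. In a recent two-band example they yield a thousand times the FI of the band-selective scheme proposed for it, and no code can improve on them by more than a factor of $2.1$.
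\end{abstract}

\begin{IEEEkeywords}
Distributed localization, task-oriented compression, multiterminal estimation, Cram\'er--Rao lower bound.
\end{IEEEkeywords}

\section{Introduction}
Sensor networks and integrated sensing and communication systems often record far more data than their links can carry. Each node must then summarize its waveform in a short message, and a fusion center (FC) must work from these messages alone. Passive localization is a demanding instance. The signal at one node says nothing about the propagation delay, so all the information lies in the dependence between signals that are compressed separately.

Weiss \cite{weiss} recently computed the Cram\'er--Rao lower bound (CRLB) for this task when every sensor applies the rate--distortion (RD)-optimal Gaussian test channel. The main theorem there is a closed form for a two-band spectrum, and an example shows that a band-selective test channel can be a hundred times better. The design of localization-aware compression is left open. Earlier designs allocate bits according to Fisher information (FI) \cite{fowler} or shape the spectrum of Gaussian quantization noise \cite{jeong}. Extremum encoding \cite{extremum} treats integer delays between two sensors, one of which is available uncompressed. These works analyze particular families of encoders. In multiterminal estimation, general achievability results are due to Zhang and Berger \cite{zb} and Han and Amari \cite{ha}. Converses for arbitrary encoders are known for related problems. Hadar \emph{et al.}\ \cite{hlps} determine the local risk of estimating a correlation $\varrho$ between two parties with unlimited samples up to a factor $(1+|\varrho|)^2$, and Rahmani \emph{et al.}\ \cite{rahmani} give minimax bounds for unstructured covariance matrices.

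This letter asks: \emph{How much FI about the position can any compression scheme deliver when all sensors are rate limited?} We answer this within a factor of six in the Gaussian line-of-sight model of \cite{weiss}, taken in its frequency-domain form with equal rates and a common noise spectrum. Theorem~\ref{thm:conv} is a CRLB valid for all encoders. Theorem~\ref{thm:main} shows that it is attained within a factor of six, uniformly in the number of sensors, the geometry, the spectrum and the rate, and that it is asymptotically exact in three regimes.

The converse conditions on the source waveform, as in the Gaussian CEO problem \cite{oohama}, and charges both the first-order and the second-order Hoeffding components \cite{hoeffding} of the score to the rate. The codes combine quantization and binning with random polynomial features, a tool from kernel approximation \cite{kar}. These features multiply the phase differences between sensors. Their role parallels that of parity bits in binary correlation estimation, studied by Amari \cite{amari} and recently proved optimal among one-bit encoders by Chen, Watanabe and Yu \cite{cwy}.

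\section{Problem Formulation}\label{sec:model}
A source at an unknown position $\bp\in\mathbb R^d$ is observed for $T$ seconds by $M\ge2$ sensors at known, distinct positions $\bp_m\ne\bp$, with delays $\tau_m(\bp)=\|\bp-\bp_m\|/c$. The waveform and the sensor noises are independent stationary Gaussian processes of bandwidth $B$, and the noises have a common spectrum. Let $\gamma(f)$ be the ratio of the signal spectrum to the noise spectrum. We assume that $\gamma$ is piecewise continuous on $(0,B]$, with $0<\gamma_{\min}\le\gamma(f)\le\gamma_{\max}<\infty$.

Write $\omega=2\pi f$, $\omega_k=2\pi k/T$ and $\gamma_k=\gamma(k/T)$. Sensor $m$ observes the vector $X_m$ of normalized Fourier coefficients
\begin{equation}\label{eq:model}
X_{m,k}=\sqrt{\gamma_k}\,e^{-\jmath\omega_k\tau_m(\bp)}S_k+N_{m,k},\qquad 1\le k\le BT,
\end{equation}
where all $S_k$ and $N_{m,k}$ are independent $\mathcal{CN}(0,1)$. This is the periodic model, in which the Whittle formula \cite{whittle} used in \cite{weiss} is exact. We take it as the definition of the observations.

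Rates are in nats. A \emph{code of rate $R>0$} consists of arbitrary measurable encoders, not depending on $\bp$, that produce messages $W_m=\varphi_m(X_m,Z)$ with at most $e^{RT}$ values each. The random seed $Z$ is independent of the signals and is known to the sensors and the FC. Let $\bJ_T(\bp)$ be the FI matrix (FIM) of $(W_1,\dots,W_M,Z)$. As in \cite{weiss}, the geometry enters through
\begin{equation}
\bG(\bp)=\sum_{m=1}^M(\nabla\tau_m-\overline{\nabla\tau})(\nabla\tau_m-\overline{\nabla\tau})^{\mathsf T},\qquad \overline{\nabla\tau}=\frac1M\sum_{m=1}^M\nabla\tau_m .
\end{equation}
Our object of study is $J^\star(R)$, the supremum of all $j$ for which some family of rate-$R$ codes satisfies $\bJ_T(\bp)\succeq Tj\,\bG(\bp)$ for every $\bp$ and all large $T$. How large $T$ must be may depend on $\bp$.

Two benchmarks will be used. Without compression, $\bJ_T/T\to J_{\rm cen}\bG$, where
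\begin{equation}
J_{\rm cen}=\int_0^B\omega^2\,w(\gamma(f))\df,\qquad w(\gamma)=\frac{2M\gamma^2}{1+M\gamma}.
\end{equation}
If each sensor applies a Gaussian test channel with $\rho(f)$ nats per coefficient, where $\int_0^B\rho\df\le R$, then $J_{\rm cen}$ is replaced by
\begin{equation}\label{eq:tc}
J_{\rm tc}=\int_0^B\omega^2\,w\!\left(\frac{\gamma}{1+q}\right)\df,\qquad q=\frac{1+\gamma}{e^{\rho}-1}.
\end{equation}
Theorem~1 of \cite{weiss} is \eqref{eq:tc} for a two-level $\gamma$ and the RD-optimal $\rho$.

\section{CRLB for Arbitrarily Compressed Signals}\label{sec:conv}
Let $\chi$ be the least concave majorant of $(1-e^{-r})^2$ on $r\ge0$. Explicitly, if $r_0\approx1.2564$ is the positive root of $e^r=1+2r$, then
\begin{equation}
\chi(r)=\begin{cases}\chi_0r,&r\le r_0,\\(1-e^{-r})^2,&r\ge r_0,\end{cases}\qquad \chi_0=\frac{(1-e^{-r_0})^2}{r_0}\approx0.4073 .
\end{equation}
Define two information weights,
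\begin{equation}\label{eq:phi12}
\phi_1(\gamma,r)=2\gamma\left(1+\frac{1}{(1+\gamma)(e^r-1)}\right)^{-1},\qquad \phi_2(\gamma,r)=2M\gamma^2\chi(r),
\end{equation}
and their parallel sum
\begin{equation}
\phi(\gamma;r,r')=\left(\frac1{\phi_1(\gamma,r)}+\frac1{\phi_2(\gamma,r')}\right)^{-1},
\end{equation}
with the convention that $\phi_1(\gamma,0)=0$ and that $\phi=0$ if $rr'=0$. Both $\phi_1$ and $\phi_2$ are increasing and concave in $r$. Finally, let
\begin{equation}\label{eq:Jbar}
\bar J(R)=\sup_{r,r'}\int_0^B\omega^2\,\phi\big(\gamma(f);r(f),r'(f)\big)\df .
\end{equation}
Here and below, such suprema range over nonnegative step functions, each with integral at most $R$. This is a concave maximization.

\begin{theorem}[CRLB for all encoders]\label{thm:conv}
In the model of Section~\ref{sec:model}, every code of rate $R$ satisfies
\begin{equation}
\bJ_T(\bp)\preceq T\big(\bar J(R)+o(1)\big)\,\bG(\bp)
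\end{equation}
at every $\bp$, where the $o(1)$ term, as $T\to\infty$, depends neither on the code nor on $\bp$. Hence, if $\bG(\bp)$ is nonsingular, every unbiased estimator based on the messages and the seed obeys
\begin{equation}
\Cov(\widehat\bp)\succeq\frac{1-o(1)}{T\bar J(R)}\,\bG^{-1}(\bp).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{remark}
The uncompressed weight splits as $1/w=1/(2\gamma)+1/(2M\gamma^2)$. The two terms come from the signal--noise and the noise--noise products in the cross-correlations, and \eqref{eq:phi12} bounds what compression does to each. In particular $\phi\le w$, with equality in the limit $r,r'\to\infty$.
\end{remark}

\section{Test Channels Are Not Localization-Optimal: Codes That Approach the Bound}\label{sec:ach}

\subsection{Two codes for a flat subband}
Within a narrow subband, \eqref{eq:model} reduces to the \emph{flat model}
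\begin{equation}\label{eq:flat}
X_{m,i}=\sqrt\gamma\,e^{\jmath\theta_m}S_i+N_{m,i},\qquad 1\le i\le n .
\end{equation}
Call a pair $(\rho,\psi)$ \emph{attainable at SNR $\gamma$} if the following holds for every $\epsilon>0$. For all large $n$ there are codes for \eqref{eq:flat} with at most $e^{n(\rho+\epsilon)}$ messages per sensor, whose FIMs $\bJ_n(\theta)$ about $\theta\in\mathbb R^M$ satisfy
\begin{equation}
\liminf_{n\to\infty}\tfrac1n\,g^{\mathsf T}\bJ_n(\theta)g\ge\psi\|g\|^2\quad\text{for all $\theta$ and all $g$ with }\textstyle\sum_mg_m=0 .
\end{equation}
Attainable pairs include $(0,0)$, and by time sharing they form a convex set.

The first code quantizes with a Gaussian test channel and bins the indices, as in Berger--Tung coding \cite{egk}. Each sensor also reports one scalar, the imaginary part of the inner product between its data and its quantization error. This is a Gaussian version of the zero-rate type information of Han and Amari \cite{ha}. For $r>0$, set
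\begin{equation}\label{eq:G}
\rho_{\rm G}(\gamma,r)=r+\frac1M\ln\!\big(1+M\gamma(1-e^{-r})\big),\qquad
\frac1{\psi_{\rm G}(\gamma,r)}=\frac1{\phi_1(\gamma,r)}+\frac1{2M\gamma^2(1-e^{-r})^2}.
\end{equation}
For $r\ge r_0$, $\psi_{\rm G}(\gamma,r)$ equals $\phi(\gamma;r,r)$ exactly. However, the rate $\rho_{\rm G}$ exceeds $r$, and the excess is large when the SNR is high.

The second code avoids this cost. All sensors evaluate the same random homogeneous polynomials of degree $\nu$ at their normalized data. The values behave like a new flat source, with phases $\nu\theta_m$ and with coherence $\sigma^\nu$ in place of $\sigma=\gamma/(1+\gamma)$. The first code is then applied to these values. The new source has a lower SNR, so it is cheap to describe, while the phase multiplication gains a factor $\nu^2$ in FI.

\begin{proposition}\label{prop:codes}
Let $\gamma>0$ and $r>0$.
\begin{enumerate}
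\item The pair $(\rho_{\rm G}(\gamma,r),\psi_{\rm G}(\gamma,r))$ is attainable at SNR $\gamma$.
\item Let $\rho>0$, let $\nu\ge1$ be an integer, and put $\gamma'=\sigma^\nu/(1-\sigma^\nu)$. Then $(\rho,\psi)$ is attainable at SNR $\gamma$, where
\begin{equation}\label{eq:sketch}
\frac1\psi=\frac1{w(\gamma)}+\frac{\rho_{\rm G}(\gamma',r)}{\rho\,\nu^2\,\psi_{\rm G}(\gamma',r)} .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:codes}.
\end{IEEEproof}

\subsection{The optimal FI rate}
Applying these codes subband by subband gives our main result.

\begin{theorem}[Optimal FI rate within a factor of six]\label{thm:main}
In the model of Section~\ref{sec:model}, for every $M\ge2$, every admissible spectrum $\gamma$ and every $R>0$,
\begin{equation}\label{eq:six}
\tfrac16\,\bar J(R)\le J^\star(R)\le\bar J(R).
\end{equation}
Moreover, with $B$ and $R$ fixed, $J^\star(R)/\bar J(R)\to1$ in each of the following regimes.
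\begin{enumerate}
\item \emph{Many sensors.} For fixed $\gamma$ and $M\to\infty$,
\begin{equation}\label{eq:manyM}
J^\star(R)\to\sup_r\int_0^B\omega^2\phi_1(\gamma(f),r(f))\df .
\end{equation}
\item \emph{Low SNR.} For fixed $M$ and $\gamma=\epsilon\gamma_0$ with $\gamma_0$ fixed and $\epsilon\to0$,
\begin{equation}\label{eq:low}
\epsilon^{-2}J^\star(R)\to\sup_r\int_0^B\omega^2\phi_2(\gamma_0(f),r(f))\df .
\end{equation}
\item \emph{High SNR,} meaning $\gamma_{\min}\to\infty$. In fact, for all parameters,
\begin{equation}\label{eq:high}
\left(1+\frac{12B}{R\gamma_{\min}}\right)^{-1}J_{\rm cen}\le J^\star(R)\le J_{\rm cen}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Thus the best achievable CRLB is known in every direction, up to a factor $\sqrt6<2.45$ in root-mean-square error.

\begin{remark}
The optimality conditions for \eqref{eq:manyM} give the allocation
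\[
(1+\gamma)e^{r}=\gamma+\max\big\{1,\;t+\sqrt{t^2+2\gamma t}\big\},\qquad t=\gamma f^2/\lambda,
\]
where $\lambda$ is set by the rate. A frequency is used exactly when $2f^2\gamma(1+\gamma)>\lambda$. RD water-filling instead ranks frequencies by received power.
\end{remark}

\begin{remark}
No allocation in \eqref{eq:tc} comes within a universal factor of $J^\star$. Indeed, $\gamma/(1+q)\le\min\{\gamma,e^\rho-1\}\le\gamma\rho/\ln(1+\gamma)$ and $w(\gamma)\le2\gamma$, so
\[
J_{\rm tc}\le(2\pi B)^2R\,\frac{2\gamma_{\max}}{\ln(1+\gamma_{\max})}.
\]
If the noise level tends to zero at fixed $R$, then $J_{\rm tc}/J_{\rm cen}\to0$, whereas $J^\star/J_{\rm cen}\to1$ by \eqref{eq:high}.
\end{remark}

\begin{remark}
For a constant spectrum $\gamma\ge1$, the bound $\phi_1\le2\gamma(1+\gamma)r$ gives $J^\star\le9(\gamma R/B)J_{\rm cen}$. Together with \eqref{eq:high}, this shows that the rate needed to retain a fixed fraction of the uncompressed FI is of order $B/\gamma$. It \emph{decreases} as the SNR grows.
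\end{remark}

\subsection{The two-band model revisited}
The example of \cite{weiss} has $M=4$, $B=200$~MHz, $\gamma=100$ below $5$~MHz, $\gamma=20$ above it, and a rate of $10$~Mb/s. We apply \eqref{eq:sketch} on $140$--$200$~MHz with $\nu=15$ and $r=\ln2$. Then $\gamma'\approx0.927$, $\rho\approx0.1155$ and $\psi\approx13.02$.

For an upper bound, use $1/(e^r-1)\ge1/r-1/2$, $\chi(r')\le\chi_0r'$ and the convexity of $1/r$. On the high band these give $\phi\le40.98\,\bar r/(\bar r+0.0802)$, where $\bar r$ is a fixed convex combination of $r$ and $r'$. The best allocation is then $\bar r=0.0802\,[f/f_0-1]^+$ with $f_0\approx81.4$~MHz. On the low band we use $\phi\le2\gamma$. The resulting FI rates, in units of $(4\pi^2/3)\,\mathrm{MHz}^3$, are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
RD-optimal test channel \cite{weiss} & $6.6\times10^2$\\
Band-selective test channel \cite{weiss} & $6.7\times10^4$\\
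Polynomial code (Proposition~\ref{prop:codes}) & $6.8\times10^7$\\
Upper bound for all codes (Theorem~\ref{thm:conv}) & $1.4\times10^8$\\
No compression & $3.2\times10^8$\\
\hline
\end{tabular}
\end{center}
At the same rate, the polynomial code lowers the CRLB of the band-selective scheme by three orders of magnitude. No code can lower it by a further factor of $2.1$.

\section{Discussion and Outlook}
We have characterized, within a factor of six, the localization FI available from separately compressed Gaussian observations. Choosing the right frequencies is only part of localization-aware compression. At high SNR, much more is gained by describing nonlinear functions of the waveform that are more sensitive to delay than the waveform itself.

Several questions remain. We have not determined $J^\star(R)$ exactly outside the three limiting regimes, and we do not claim that the constant six is sharp. Like the CRLB in \cite{weiss}, our results are local and do not describe ambiguity or threshold effects. The codes use long blocks and dense random polynomials, so efficient constructions would be valuable. Unequal links and multipath propagation are natural extensions.

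\appendices

\section{Derivation of the CRLB for All Encoders}\label{app:conv}
In this appendix we multiply each complex coefficient by $\sqrt2$ and regard it as a vector in $\mathbb R^2$. Thus $S_k$ and $N_{m,k}$ are standard normal. Let $A$ be the $2\times2$ matrix of multiplication by $-\jmath$. It is orthogonal and antisymmetric, so $\ip{Ax}{x}=0$. We begin with a one-coefficient inequality.

\begin{lemma}\label{lem:scalar}
Let $S,N$ be independent standard normal vectors in $\mathbb R^2$ and let $X=\sqrt\gamma S+N$. Let $U$ be conditionally independent of $S$ given $X$, with $r=I(U;X|S)<\infty$. For every bounded function $H$ of $(U,S)$,
\begin{equation}
\ell^2\le\phi_1(\gamma,r)\,\E\Var(H|U,X),\qquad\text{where }\ell=\sqrt\gamma\,\E[H\ip{AS}{X}].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\sigma=\gamma/(1+\gamma)$. Take a standard planar Brownian motion $(Y_t)_{0\le t\le1}$ with $Y_\sigma=\sqrt\sigma S$ and $Y_1=X/\sqrt{1+\gamma}$, conditionally independent of $U$ given $Y_1$. Then $(1-\sigma)\ell=\E[H\ip{AY_\sigma}{Y_1}]$.

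For $\sigma<t<1$, write $H_t=\E[H|U,Y_t]=h_t(U,Y_t)$ and $D_t=\nabla_yh_t(U,Y_t)$. The function $h_t(u,\cdot)$ is a Gaussian smoothing of a bounded function, so its derivatives are bounded. Given $(U,Y_1)$, the time-reversed path is a Brownian bridge, and $H_t$ is a martingale in reversed time. It\^o's formula therefore gives
\begin{equation}\label{eq:ito}
\E\Var(H|U,X)\ge\int_\sigma^1\E\|D_t\|^2\dt .
\end{equation}

\emph{Step 1: a lower bound on $\E\|D_t\|^2$.} Given $(U,Y_t,Y_1)$, the vector $Y_\sigma$ is normal with mean $\sigma Y_t/t$ and covariance $\sigma(t-\sigma)I/t$. Given $(U,Y_1)$, the vector $Y_t$ is normal with mean $tY_1$ and covariance $t(1-t)I$. Gaussian integration by parts under these two laws yields
\begin{align*}
\E[H\ip{AY_\sigma}{Y_1}]&=\tfrac\sigma t\,\E[H_t\ip{AY_t}{Y_1}]+(t-\sigma)\,\E\ip{AD_t}{Y_1},\\
\E[H_t\ip{AY_t}{Y_1}]&=t(1-t)\,\E\ip{AD_t}{Y_1},\\
\E\ip{AD_t}{Y_t-tY_1}&=t(1-t)\,\E\operatorname{div}(A\nabla_y h_t)=0 .
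\end{align*}
The first two lines give $\ell=t\,\E\ip{AD_t}{Y_1}$, and the third then gives $\ell=\E\ip{AD_t}{Y_t}$. With $v_t=\E[Y_1-Y_t|U,Y_t]/(1-t)$, subtraction shows that also $\ell=t\,\E\ip{AD_t}{v_t}$.

Let $a(t)=\frac12\E\|v_t\|^2$. If $a(t)=0$ for some $t$, then $\ell=0$ and we are done. Otherwise put $y(t)=t+1/a(t)$. Since $\E\ip{Y_t}{v_t}=0$ and $\E\|Y_t\|^2=2t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:step1}
\ell^2\le\E\|D_t\|^2\,\min_\lambda\E\|\lambda Y_t+(1-\lambda)tv_t\|^2=\frac{2t^2}{y(t)}\,\E\|D_t\|^2 .
\end{equation}

\emph{Step 2: two properties of $y$.} The vector $Y_t$ is a Gaussian observation of $Y_1$ at SNR $t/(1-t)$. The minimum mean-square error per coordinate is $1-t$ given $Y_t$, and is $\varepsilon(t)=(1-t)-(1-t)^2a(t)$ given $(U,Y_t)$. By the I-MMSE formula \cite{gsv}, the derivative of mutual information in SNR is half the total mean-square error. Applying it with and without conditioning on $U$ gives $\frac{\mathrm d}{\mathrm dt}I(U;Y_t)=a(t)$. Hence
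\begin{equation}\label{eq:rate}
\int_\sigma^1\frac{\dt}{y(t)-t}=\int_\sigma^1a(t)\dt\le I(U;Y_1|Y_\sigma)=r .
\end{equation}
In particular $r>0$. Also $\varepsilon(t)>0$, since otherwise $a(t')=1/(1-t')$ for all $t'\ge t$, contradicting \eqref{eq:rate}.

Raising the SNR by $\delta$ is equivalent to adding an independent observation at SNR $\delta$. Combining that observation linearly with the previous estimate gives error $(1/\varepsilon+\delta)^{-1}$, as in the single-crossing property of \cite{gwsv}. Therefore
\[
\frac1{\varepsilon(t)}-\frac t{1-t}=\frac{y(t)}{y(t)-1}
\]
is nondecreasing. So $y>1$, and $y$ is nonincreasing.

\emph{Step 3: comparison with a constant.} Let $y_0=1+(1-\sigma)/(e^r-1)$. Then $\int_\sigma^1\dt/(y_0-t)=r$ and $\phi_1(\gamma,r)=2\gamma/y_0$. We may assume that $y$ is integrable, since otherwise \eqref{eq:ito} and \eqref{eq:step1} force $\ell=0$. By convexity,
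\[
\frac1{y-t}\ge\frac1{y_0-t}-\frac{y-y_0}{(y_0-t)^2},
\]
so \eqref{eq:rate} implies $\int_\sigma^1(y-y_0)(y_0-t)^{-2}\dt\ge0$. By monotonicity, there is $t_0\in[\sigma,1]$ such that $y\ge y_0$ before $t_0$ and $y\le y_0$ after it. The function $(y_0-t)^2/t^2$ is positive and decreasing. Thus
\[
\int_\sigma^1\frac{y-y_0}{t^2}\dt\ge\frac{(y_0-t_0)^2}{t_0^2}\int_\sigma^1\frac{y-y_0}{(y_0-t)^2}\dt\ge0 .
\]
As $\int_\sigma^1t^{-2}\dt=1/\gamma$, \eqref{eq:ito} and \eqref{eq:step1} give $\E\Var(H|U,X)\ge\ell^2y_0/(2\gamma)$.
\end{IEEEproof}

We now prove Theorem~\ref{thm:conv}. The FIM is the average over $Z$ of the conditional FIMs, so it suffices to treat deterministic encoders. Fix $\bp$ and $u\in\mathbb R^d$, and let $g_m=u^{\mathsf T}(\nabla\tau_m-\overline{\nabla\tau})$. Then $\sum_mg_m=0$ and $\|g\|^2=u^{\mathsf T}\bG u$. A delay common to all sensors does not change the law of the data, so moving $\bp$ along $u$ is equivalent to moving the delays along $g$. If $g=0$ there is nothing to prove. Absorbing fixed rotations into the encoders, we may assume $X_{m,k}=\sqrt{\gamma_k}S_k+N_{m,k}$ at $\bp$.

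Let $F$ be the score of the messages in this direction. It is bounded, and it is the conditional mean of the score of $(S,X_1,\dots,X_M)$. Hence
\begin{equation}\label{eq:score}
u^{\mathsf T}\bJ_Tu=\E F^2=\sum_k\omega_k\sum_mg_m\ell_{m,k},\qquad\ell_{m,k}=\sqrt{\gamma_k}\,\E[F\ip{AS_k}{N_{m,k}}].
\end{equation}

There is a second expression for the same quantity. The vector $E_k=S_k-\sqrt{\gamma_k}\sum_lN_{l,k}$ is uncorrelated with all the observations, and hence independent of them. Moreover, $N_{m,k}$ is a linear combination, with scalar coefficients, of $E_k$ and $X_{1,k},\dots,X_{M,k}$. It follows that $\E[F\ip{AE_k}{N_{m,k}}]=0$. So $\ell_{m,k}=\sum_{l\ne m}\ell_{ml,k}$, where $\ell_{ml,k}=\gamma_k\E[F\ip{AN_{l,k}}{N_{m,k}}]=-\ell_{lm,k}$. Consequently,
\begin{equation}\label{eq:two}
\sum_mg_m\ell_{m,k}=\sum_{m<l}(g_m-g_l)\,\ell_{ml,k}.
\end{equation}

Given $S$, the messages are independent. Their Hoeffding components
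\[
F_m=\E[F|S,W_m]-\E[F|S],\qquad F_{ml}=\E[F|S,W_m,W_l]-F_m-F_l-\E[F|S]
\]
are therefore orthogonal, and
\begin{equation}\label{eq:hoeff}
\sum_m\E F_m^2+\sum_{m<l}\E F_{ml}^2\le\E F^2 .
\end{equation}
By the same conditional independence, $F$ may be replaced by $F_m$ in $\ell_{m,k}$, and by $F_{ml}$ in $\ell_{ml,k}$.

\begin{lemma}\label{lem:multi}
There are $r_{m,k},r'_{m,k}\ge0$, with $\sum_kr_{m,k}\le RT$ and $\sum_kr'_{m,k}\le RT$ for every $m$, such that for all real $\beta_k$ and all $m\ne l$,
\begin{align}
\Big(\sum_k\beta_k\ell_{m,k}\Big)^2&\le\E F_m^2\,\sum_k\beta_k^2\,\phi_1(\gamma_k,r_{m,k}),\label{eq:first}\\
\Big(\sum_k\beta_k\ell_{ml,k}\Big)^2&\le\E F_{ml}^2\,\sum_k\beta_k^2\gamma_k^2\big(\chi(r'_{m,k})+\chi(r'_{l,k})\big).\label{eq:second}
\end{align}
\end{lemma}
\begin{IEEEproof}
For \eqref{eq:first}, let $H_k=\E[F_m|X_m,S_{\ge k}]$ and $U_k=(W_m,X_{m,<k},S_{>k})$. The pairs $(S_k,X_{m,k})$ are independent across $k$. Hence $H_k$ is a bounded function of $(U_k,S_k)$, the variable $U_k$ is conditionally independent of $S_k$ given $X_{m,k}$, and $H_{k+1}=\E[H_k|U_k,X_{m,k}]$. Also $\ell_{m,k}=\sqrt{\gamma_k}\,\E[H_k\ip{AS_k}{X_{m,k}}]$. Lemma~\ref{lem:scalar} gives
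\[
\ell_{m,k}^2\le\phi_1(\gamma_k,r_{m,k})\,\E(H_k-H_{k+1})^2,\qquad r_{m,k}=I(U_k;X_{m,k}|S_k)=I(W_m;X_{m,k}|X_{m,<k},S).
\]
By the chain rule, $\sum_kr_{m,k}=I(W_m;X_m|S)\le RT$. The martingale differences satisfy $\sum_k\E(H_k-H_{k+1})^2\le\E F_m^2$. The Cauchy--Schwarz inequality now gives \eqref{eq:first}.

For \eqref{eq:second}, let $\widehat N_m=\E[N_m|S,W_m]$ and $K_m=\E[\widehat N_m\widehat N_m^{\mathsf T}|S]$. Given $S$, the error $N_m-\widehat N_m$ has covariance $I-K_m$. The Gaussian maximum-entropy bound yields
\[
RT\ge I(W_m;N_m|S)\ge-\tfrac12\E\ln\det(I-K_m).
\]
Let $\Pi_k$ project onto the two coordinates of frequency $k$, and define $r'_{m,k}=-\frac12\E\tr(\Pi_k\ln(I-K_m))$. Then $\sum_kr'_{m,k}\le RT$. For any function $h$, the quantity $\frac12\tr(\Pi_kh(K_m))$ is an average of $h$ over the eigenvalues of $K_m$, with weights not depending on $h$. Since $\lambda^2\le\chi(-\ln(1-\lambda))$, Jensen's inequality gives
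\begin{equation}\label{eq:K2}
\E\tr(\Pi_kK_m^2)\le2\chi(r'_{m,k}).
\end{equation}
Let $C$ be block diagonal with blocks $\beta_k\gamma_kA$. By conditional independence, $\sum_k\beta_k\ell_{ml,k}=\E[F_{ml}\ip{C\widehat N_l}{\widehat N_m}]$, and
\[
\E\big[\ip{C\widehat N_l}{\widehat N_m}^2\big|S\big]=\tr(K_mCK_lC^{\mathsf T})\le\tfrac12\|K_mC\|_{\rm F}^2+\tfrac12\|CK_l\|_{\rm F}^2=\tfrac12\sum_k\beta_k^2\gamma_k^2\tr\big(\Pi_k(K_m^2+K_l^2)\big).
\]
Together with \eqref{eq:K2} and Cauchy--Schwarz, this proves \eqref{eq:second}.
\end{IEEEproof}

For $\alpha_k\in[0,1]$, equations \eqref{eq:score} and \eqref{eq:two} give
\[
\E F^2=\sum_mg_m\sum_k\alpha_k\omega_k\ell_{m,k}+\sum_{m<l}(g_m-g_l)\sum_k(1-\alpha_k)\omega_k\ell_{ml,k}.
\]
Apply Lemma~\ref{lem:multi}, then Cauchy--Schwarz and \eqref{eq:hoeff}, and cancel a factor $\E F^2$. The result is
\[
\E F^2\le\sum_k\omega_k^2\Big[\alpha_k^2\sum_mg_m^2\phi_1(\gamma_k,r_{m,k})+(1-\alpha_k)^2\gamma_k^2\sum_{m<l}(g_m-g_l)^2\big(\chi(r'_{m,k})+\chi(r'_{l,k})\big)\Big].
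\]
Now $\sum_{m<l}(g_m-g_l)^2=M\|g\|^2$. By concavity, the bracket is at most
\[
\|g\|^2\big[\alpha_k^2\phi_1(\gamma_k,r_k)+(1-\alpha_k)^2\phi_2(\gamma_k,r'_k)\big].
\]
Here $r_k$ and $r'_k$ are averages over $m$ of $r_{m,k}$ and $r'_{m,k}$, with weights that depend only on $g$. So $\sum_kr_k\le RT$ and $\sum_kr'_k\le RT$. Minimizing over each $\alpha_k$ yields
\begin{equation}\label{eq:finite}
u^{\mathsf T}\bJ_Tu\le u^{\mathsf T}\bG u\,\sum_k\omega_k^2\,\phi(\gamma_k;r_k,r'_k).
\end{equation}
Finally, $\phi\le2\gamma_{\max}$, and $0\le\partial\ln\phi/\partial\ln\gamma\le2$ whenever $rr'>0$. Thus $\phi$ is Lipschitz in $\gamma\in[\gamma_{\min},\gamma_{\max}]$, uniformly in $r$ and $r'$. Viewing $r_k$ and $r'_k$ as step functions on intervals of length $1/T$, the sum in \eqref{eq:finite} is at most $T(\bar J(R)+o(1))$, uniformly over the allocations. This proves the bound on the FIM, and the Cram\'er--Rao inequality gives the bound on the covariance.\hfill$\blacksquare$

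\section{Proof of Proposition~\ref{prop:codes}}\label{app:codes}
We return to complex notation and write $x^*$ for the conjugate. The encoders below do not depend on $\theta$. To bound their FI at a given $\theta$, we may use statistics that do depend on it. After undoing the rotations, we can thus compute at $\theta=0$.

Fix $g\ne0$ with $\sum_mg_m=0$. For $x\in\mathbb C^M$, let $\Sigma(x)=\sum_mx_m$ and $\Delta(x)=\sum_mg_mx_m$. Write $X_{\cdot i}=(X_{1,i},\dots,X_{M,i})$. The normalized score of the uncompressed data in direction $g$ is
\begin{equation}\label{eq:Lambda}
\Lambda_n=\frac{2\gamma}{1+M\gamma}\,\frac1{\sqrt n}\sum_{i=1}^n\Imag\big(\Sigma(X_{\cdot i})^*\Delta(X_{\cdot i})\big),\qquad\E\Lambda_n^2=w(\gamma)\|g\|^2 .
\end{equation}
Suppose that $\Theta_n$ is a function of the messages and the seed, and that $(\Theta_n,\Lambda_n)$ converges in law to a Gaussian pair $(\Theta,\Lambda)$ with $\E\Theta^2>0$. Then
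\begin{equation}\label{eq:weak}
\liminf_n\tfrac1n\,g^{\mathsf T}\bJ_ng\ge(\E\Theta\Lambda)^2/\E\Theta^2 .
\end{equation}
Indeed, $\frac1ng^{\mathsf T}\bJ_ng=\E(\E[\Lambda_n|W,Z])^2\ge(\E h(\Theta_n)\Lambda_n)^2/\E h(\Theta_n)^2$ for bounded continuous $h$. Both expectations converge because $\Lambda_n$ is bounded in $L^2$, and we let $h$ run through truncations of the identity.

\subsection{The Gaussian code}
Let $q=1/(e^r-1)$ and $U_{m,i}=X_{m,i}+Q_{m,i}$, with independent $Q_{m,i}\sim\mathcal{CN}(0,q)$.

\emph{Rate.} We use the strong functional representation lemma \cite{sfrl}. It states that if $I=I(X;U)<\infty$, then $U$ can be generated as a function of $X$ and an independent seed $Z$, with $H(U|Z)\le I+\log_2(I+1)+4$ when information is measured in bits. Apply it at each sensor to sub-blocks of $b$ coefficients, with independent seeds. In one sub-block, $U_m$ is then determined by a seed $Z_m$ and an integer index $K_m$, and $H(K_m|Z_m)\le I(X_m;U_m)+O(\ln b)$. The construction involves only the law of $X_m$, which does not depend on $\theta$.

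For a set $\mathcal D$ of other sensors, $Z_m$ is independent of $U_{\mathcal D}$. So $I(K_m;U_{\mathcal D}|Z_m)\ge I(U_m;U_{\mathcal D})$, and
\[
H(K_m|K_{\mathcal D},Z)\le I(X_m;U_m)-I(U_m;U_{\mathcal D})+O(\ln b)=h(U_m|U_{\mathcal D})-h(Q_m)+O(\ln b),
\]
where $h$ denotes differential entropy. Let $\eta=1-e^{-r}=1/(1+q)$. For any set $\mathcal A$ of $a$ sensors and any $\theta$, the chain rule gives
\[
\frac1bH(K_{\mathcal A}|K_{\mathcal A^c},Z)\le ar+\ln\frac{1+M\gamma\eta}{1+(M-a)\gamma\eta}+O\Big(\frac{\ln b}b\Big)\le a\rho_{\rm G}+O\Big(\frac{\ln b}b\Big).
\]
The last step uses concavity of the logarithm. Fix $b$ large. The sub-blocks are independent and identically distributed (i.i.d.). Slepian--Wolf random binning \cite{egk} at rate $\rho_{\rm G}+\epsilon/2$ per coefficient, with the bins drawn from the seed, therefore lets a decoder that knows $\theta$ recover all the $U_{m,i}$ with probability tending to one. The fewer than $b$ leftover coefficients do not affect the limits below.

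Each sensor also sends $n^{-1/2}\sum_i\Imag(X_{m,i}^*Q_{m,i})$, quantized with step $1/n$ on $[-n,n]$. This costs $O(\ln n)$ nats.

\emph{Information.} The FC can thus compute, up to $o_P(1)$, the statistic $\Theta_n=n^{-1/2}\sum_i\xi_i$. Dropping the index $i$,
\begin{equation}\label{eq:xi}
\xi=\xi_0-\frac{M\gamma}{1+\gamma}\sum_mg_m\zeta_m,\qquad\xi_0=\Imag\big(\Sigma(U)^*\Delta(U)\big),\qquad\zeta_m=\Imag(X_m^*Q_m).
\end{equation}
Since $\sum_mg_m=0$, the variables $\Sigma(U)$ and $\Delta(U)$ are independent, and $\E[\xi|X]=\Imag(\Sigma(X)^*\Delta(X))$. The $\zeta_m$ are uncorrelated. The part of $\xi_0$ that is linear in the $Q$'s is $\sum_m\Imag((g_m\Sigma(X)-\Delta(X))^*Q_m)$. These facts give
\[
\Var\xi_0=\tfrac12M(1+q+M\gamma)(1+q)\|g\|^2,\qquad\Var\zeta_m=\tfrac12q(1+\gamma),\qquad\Cov(\xi_0,\zeta_m)=\tfrac12qM\gamma g_m .
\]
Therefore
\begin{equation}\label{eq:varxi}
\Var\xi=\tfrac12M^2\gamma\|g\|^2\left(1+\frac q{1+\gamma}+\frac{(1+q)^2}{M\gamma}\right)=\frac{M^2\gamma^2\|g\|^2}{\psi_{\rm G}(\gamma,r)} .
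\end{equation}
The covariance of $\xi$ with the per-coefficient score in \eqref{eq:Lambda} is $M\gamma\|g\|^2$. The central limit theorem and \eqref{eq:weak} prove part 1.

\subsection{The polynomial code}
Let $\alpha=\rho/\rho_{\rm G}(\gamma',r)$ and $L=\lfloor\alpha n\rfloor$. From the seed, draw $L$ independent polynomials on $\mathbb C^n$ of the form
\[
\pi_j(x)=\sum_{i_1,\dots,i_\nu=1}^nc^{(j)}_{i_1\cdots i_\nu}\,x_{i_1}\cdots x_{i_\nu},
\]
with i.i.d.\ $\mathcal{CN}(0,1)$ coefficients. Sensor $m$ computes $V_{m,j}=\sqrt{1+\gamma'}\,\pi_j(X_m/\|X_m\|)$ for $j\le L$. It encodes these values with the Gaussian code for SNR $\gamma'$ and parameter $r$, using an independent seed. The rate per original coefficient can be made arbitrarily close to $\rho$.

By homogeneity, rotating $X_m$ by $\theta_m$ rotates $V_{m,j}$ by $\nu\theta_m$, so we may again compute at $\theta=0$. Conditionally on $X$, the vectors $V_{\cdot j}$ are i.i.d.\ $\mathcal{CN}(0,C_n)$, with
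\[
[C_n]_{ml}=(1+\gamma')\,\widehat\sigma_{ml}^{\,\nu},\qquad\widehat\sigma_{ml}=\frac{\sum_iX_{m,i}X_{l,i}^*}{\|X_m\|\,\|X_l\|}.
\]
For $m\ne l$ we have $\widehat\sigma_{ml}=\sigma+O_P(n^{-1/2})$. Since $(1+\gamma')\sigma^\nu=\gamma'$, it follows that $C_n=C+O_P(n^{-1/2})$, where $C=I+\gamma'\mathbf 1\mathbf 1^{\mathsf T}$ is the covariance of the flat model at SNR $\gamma'$.

\emph{Decoding succeeds.} The divergence of the conditional law of $V$ from $\mathcal{CN}(0,C)^{\otimes L}$ is $\mathsf D_n=L\cdot O_P(1/n)=O_P(1)$. Let $\delta_n\to0$ bound the decoding error probability under $\mathcal{CN}(0,C)^{\otimes L}$. By data processing, the conditional error probability given $X$ is at most $(\mathsf D_n+\ln2)/\ln(1/\delta_n)$. This tends to zero in probability, so the unconditional error probability tends to zero as well.

\emph{Information.} The FC can therefore compute, up to $o_P(1)$, the statistic $\Theta_n=L^{-1/2}\sum_j\xi_j$, where $\xi_j$ is \eqref{eq:xi} formed from $V_{\cdot j}$ with $\gamma'$ in place of $\gamma$. Given $X$, the $\xi_j$ are i.i.d.\ with mean $\mu_n=\sum_{m,l}g_m\Imag[C_n]_{ml}$. Their fourth moments are uniformly bounded because $C_n$ is bounded. By \eqref{eq:varxi} and continuity in $C_n$, their variance converges in probability to
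\[
\mathcal V=M^2\gamma'^2\|g\|^2/\psi_{\rm G}(\gamma',r).
\]
By Lyapunov's theorem, the conditional law of $\Theta_n-\sqrt L\mu_n$ given $X$ converges in probability to $\mathcal N(0,\mathcal V)$. This term is therefore asymptotically independent of $\Lambda_n$.

A first-order expansion gives, for $m\ne l$,
\[
\Imag\widehat\sigma_{ml}^{\,\nu}=\frac{\nu\sigma^{\nu-1}}{1+\gamma}\cdot\frac1n\sum_i\Imag(X_{m,i}X_{l,i}^*)+O_P(1/n).
\]
Since $(1+\gamma')\sigma^{\nu-1}/(1+\gamma)=\gamma'/\gamma$, comparison with \eqref{eq:Lambda} yields
\[
\sqrt L\,\mu_n=\kappa\Lambda_n+o_P(1),\qquad\kappa=\sqrt\alpha\,\nu M\gamma'/w,\qquad w=w(\gamma).
\]
So the limit $\Theta$ is $\kappa\Lambda$ plus independent $\mathcal N(0,\mathcal V)$ noise. The right side of \eqref{eq:weak} equals
\[
\frac{\kappa^2w^2\|g\|^4}{\kappa^2w\|g\|^2+\mathcal V}=\|g\|^2\left(\frac1w+\frac1{\alpha\nu^2\psi_{\rm G}(\gamma',r)}\right)^{-1},
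\]
which proves part 2.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The upper bound in \eqref{eq:six} follows from Theorem~\ref{thm:conv}. For the lower bound, we first pass from flat subbands to the full band.

\begin{lemma}\label{lem:assemble}
Partition $(0,B]$ into finitely many intervals $\mathcal I_i$. Suppose that $(\rho_i,\psi_i)$ is attainable at an SNR $\underline\gamma_i\le\inf_{\mathcal I_i}\gamma$, and that $\sum_i\rho_i|\mathcal I_i|\le R$. Then $J^\star(R)\ge\sum_i\psi_i\int_{\mathcal I_i}\omega^2\df$.
\end{lemma}
\begin{IEEEproof}
On $\mathcal I_i$, the sensors add independent noise and rescale, so that the SNR is exactly $\underline\gamma_i$. Including this noise in the seed can only increase the FI.

Take a flat code for $(\rho_i,\psi_i)$, and let each sensor first rotate its block by an independent uniform phase from the seed. The FIM then equals the average of $\bJ_n(\theta)$ over $\theta$, whatever the true phases are. Let $\mathbf P=I-\mathbf 1\mathbf 1^{\mathsf T}/M$. This average lies between $0$ and $nw(\underline\gamma_i)\mathbf P$. By Fatou's lemma and compactness of the unit sphere, it is at least $n(\psi_i-\epsilon)\mathbf P$ for some fixed large $n$.

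Apply this code, with independent seeds, to consecutive blocks of $n$ frequencies in $\mathcal I_i$. The FIM of a fixed block code about its $Mn$ individual phases is a continuous function of these phases. Indeed, for each seed every message probability is smooth and is either positive or identically zero, and the uncompressed FIM dominates. The frequencies within a block differ by $O(n/T)$, and a common delay carries no information. Hence, for fixed $\bp$ and uniformly over blocks, a block near $f$ contributes at least $n(\omega^2(\psi_i-\epsilon)-o(1))\mathbf P$ to the FIM about the delays.

The contributions of the blocks add, and the chain rule turns $\mathbf P$ into $\bG(\bp)$. The total rate is at most $R+B\epsilon$. Leaving an evenly spread fraction $O(\epsilon)$ of the blocks unused restores rate $R$. Now let $\epsilon\to0$.
\end{IEEEproof}

The next lemma compares the polynomial code with the converse at a single frequency.

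\begin{lemma}\label{lem:six}
Let $a_1=1/(\gamma(1+\gamma))$, $a_2=2/(M\gamma^2)$ and $\Gamma=(\sqrt{a_1}+\sqrt{a_2})^2$. For every $\rho>0$, some pair $(\rho,\psi)$ is attainable at SNR $\gamma$ with
\begin{equation}\label{eq:achsix}
\frac1\psi\le\frac1{w(\gamma)}+\frac{3\Gamma}{2\rho}.
\end{equation}
For all $r,r'>0$,
\begin{equation}\label{eq:convsix}
\frac6{\phi(\gamma;r,r')}\ge\frac1{w(\gamma)}+\frac{3\Gamma}{r+r'} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first prove \eqref{eq:convsix}. Since $1/(e^r-1)\ge1/r-1/2$,
\[
\frac1{\phi_1(\gamma,r)}\ge\frac1{4\gamma}+\frac{a_1}{2r}.
\]
Since $\chi_0<5/12$, we have $1/\chi(r')\ge\max\{1,12/(5r')\}\ge\frac16+\frac2{r'}$, and so
\[
\frac1{\phi_2(\gamma,r')}\ge\frac1{12M\gamma^2}+\frac{a_2}{2r'}.
\]
Add these bounds and use $a_1/r+a_2/r'\ge\Gamma/(r+r')$.

For \eqref{eq:achsix}, apply \eqref{eq:sketch} with $r=\ln\frac32$ and with the least $\nu\ge1$ such that $\sigma^\nu\le\frac12$. Then $\gamma'\le1$ and $\sigma^{\nu-1}>\frac12$. Let $a_1',a_2'$ be the values of $a_1,a_2$ at $\gamma'$. From \eqref{eq:G} and $M\ge2$,
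\[
\rho_{\rm G}(\gamma',r)\le\ln\tfrac32+\tfrac12\ln\tfrac53<\tfrac23,\qquad
\frac1{\psi_{\rm G}(\gamma',r)}=\frac{3+\gamma'}2\,a_1'+\frac94\,a_2'\le2a_1'+\frac94\,a_2' .
\]
If $\nu=1$, then $\gamma'=\gamma$ and $\rho_{\rm G}/\psi_{\rm G}\le\frac32(a_1+a_2)\le\frac32\Gamma$, as required.

Let $\nu\ge2$. Using $a_1=(1-\sigma)^2/\sigma$ and $1/\gamma=(1-\sigma)/\sigma$, we find
\[
\frac{a_1'}{\nu^2}=a_1\Big(\frac1\nu\sum_{i=0}^{\nu-1}\sigma^{\,i-(\nu-1)/2}\Big)^2\le\frac98\,a_1,\qquad
\frac{a_2'}{\nu^2}=a_2\Big(\frac1\nu\sum_{i=0}^{\nu-1}\sigma^{-i}\Big)^2\le\frac94\,a_2 .
\]
In both bounds, convexity shows that the average is at most the mean of its first and last terms, and we then use $\sigma^{\nu-1}>\frac12$. Hence $\rho_{\rm G}/(\nu^2\psi_{\rm G})\le\frac32(a_1+\frac94a_2)$. Finally, $\sigma>\frac12$ gives $a_2/a_1=2/(M\sigma)\le2$. So $\frac54a_2\le2\sqrt{a_1a_2}$, which is the inequality $a_1+\frac94a_2\le\Gamma$.
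\end{IEEEproof}

\emph{The factor of six.} Take feasible step functions $r,r'$ in \eqref{eq:Jbar}. The allocation $\rho=(r+r')/2$ has integral at most $R$. Choose a partition on whose intervals $r$ and $r'$ are constant, and let $\underline\gamma_i=\inf_{\mathcal I_i}\gamma$. By Lemma~\ref{lem:six}, on $\mathcal I_i$ we can attain $\psi_i\ge\phi(\underline\gamma_i;r,r')/6$. This holds trivially where $rr'=0$. Apply Lemma~\ref{lem:assemble}, refine the partition, and take the supremum over $r,r'$. This proves \eqref{eq:six}.

\emph{Many sensors.} Since $\phi\le\phi_1$, the right side of \eqref{eq:manyM} bounds $\bar J$ from above. Conversely, fix a step function $r$ with $\int r\df<R$ and a partition on whose intervals $r$ is constant. Where $r>0$, we have $\rho_{\rm G}\to r$ and $\psi_{\rm G}\to\phi_1$ as $M\to\infty$. So the Gaussian code meets the rate constraint for large $M$. Lemma~\ref{lem:assemble}, followed by refinement of the partition and optimization over $r$, gives the matching lower bound on $\liminf J^\star$.

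\emph{Low SNR.} Since $\phi\le\phi_2$, the right side of \eqref{eq:low} bounds $\epsilon^{-2}\bar J$ from above. Conversely, fix $r$ and a partition as before. On each interval, use the Gaussian code with parameter $\tilde r=\max\{r,r_0\}$ on a fraction $r/\tilde r$ of the coefficients. As $\epsilon\to0$, we have $\rho_{\rm G}\to\tilde r$ and $\psi_{\rm G}\sim2M\gamma^2(1-e^{-\tilde r})^2$. So the rate per coefficient tends to $r$, and the information is asymptotic to $2M\gamma^2\chi(r)$. Lemma~\ref{lem:assemble} again gives the matching lower bound.

\emph{High SNR.} Since $\phi\le w$, we have $\bar J\le J_{\rm cen}$. Also $\Gamma\le4/\gamma^2$ and $w\le2\gamma$, so \eqref{eq:achsix} gives $\psi\ge w/(1+12/(\rho\gamma))$. Taking $\rho=R/B$ in Lemma~\ref{lem:assemble} and refining the partition proves \eqref{eq:high}.\hfill$\blacksquare$

\end{document}
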